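# A Local Multi-Scale Algorithm for Optimal Transport in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse-to-fine solvers for optimal transport are observed to run in time roughly linear in the number of pixels. We show that a coarse-to-fine pass can be organized as a search tree, so that one row of the solution can be computed while almost all of the input remains unread.

Consider two or more measures with densities at most $\Lambda$ on a grid of $N$ points in fixed dimension. We construct an unregularized plan that assigns all but a fraction $\delta$ of the mass and is exactly optimal for its own marginals. Any row of this plan, with its dual variable, is computed in $\mathrm{poly}(\Lambda,1/\delta,\log N)$ operations without preprocessing. The whole plan takes $N\cdot\mathrm{poly}(\Lambda,1/\delta)$ operations. The densities need not be smooth or positive, and the result covers all smooth, twisted, non-degenerate costs as well as Wasserstein barycenters. Polynomial dependence on $\Lambda/\delta$ is necessary for local computation.

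In the continuum we obtain a polynomial-time version of Brenier's theorem: there is a convex function, computable to $n$ digits in time polynomial in $n$, whose gradient pushes one density to within total variation distance $\delta$ of the other.

## 1 Introduction

### 1.1 Motivation and Related Work

**Multi-Scale Solvers.** Many efficient solvers for optimal transport (OT) in low dimension proceed from coarse to fine resolution [24, 27]. Our starting point is the algorithm of Schmitzer [28]. It combines four devices: absorption of the dual variables into the cost, $\varepsilon$-scaling, truncation of pairs with large reduced cost, and simultaneous refinement of the grid. Its aim is a *sharp* plan, with blur below one pixel, while a small error in the marginals is tolerated. The observed runtime is about linear in the number $N$ of pixels.

The analysis in [28] covers one $\varepsilon$-scaling step, started from an exact solution. Later work treats annealing schedules on a fixed discretization [11, 21]. Domain decomposition [7] and hierarchical refinement [16] pass to small sub-problems. For the former, fast convergence on geometric problems is an empirical finding. Correctness of the latter relies on exact solutions of low-rank transport problems.

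**Complexity Bounds.** For the quadratic cost on a $d$-dimensional grid, the network of [6] and the flow algorithm of [10] give an exact solution in time $N^{1+1/d+o(1)}$. Near-linear bounds are available at a fixed accuracy in the *cost* [4, 22]. Such accuracy is reached at a resolution independent of $N$, so these bounds do not produce sharp plans. All these methods read the whole input.

**Sorting and Searching.** In one dimension OT amounts to sorting, and $\varepsilon$-scaling has been compared to quicksort [13]. In one dimension there is also a *local* algorithm: given cumulative masses, the image of one point is found by binary search in $O(\log N)$ steps. In higher dimension the optimal map solves a nonlinear elliptic equation and its value at one point depends on all the data. We ask whether binary search nevertheless has a counterpart.

The appropriate model is that of local computation algorithms [26]. Queries are answered independently, and all answers must agree with one global solution. To our knowledge, no such algorithm was known for sharp transport plans in dimension $d\ge2$.

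### 1.2 Contribution and Outline

We measure error as in [28, Section 4], by the mass $\delta$ that is left unassigned, and we require *exact* complementary slackness on the rest. The results are stated in Section 2:

- *Theorem 2.5:* Any row of such a solution can be computed in time polynomial in $\log N$, $1/\delta$ and the density bound $\Lambda$. For fixed $\Lambda$ and $\delta$ the whole solution takes $O(N)$ operations. This includes multi-marginal problems such as barycenters.
- *Proposition 2.6:* Every local algorithm must read $\Omega(\Lambda/\delta)$ pixels.
- *Theorem 2.7:* Up to an error $\delta$ in the target measure, Brenier potentials [8] between bounded densities are computable in time polynomial in the number of digits. A grid with that resolution has exponentially many points.

Section 3 describes the algorithm. It uses the four devices of [28], with small linear programs in place of Sinkhorn iterations. The analysis in Section 4 has three parts:

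- *Section 4.1:* Future changes of the dual variables are smaller than the current truncation threshold. Sub-problems that are disconnected after truncation therefore stay independent at all finer scales.
- *Section 4.2:* For a twisted cost, most points have all their nearly tight partners close together, however rough the densities are.
- *Section 4.3:* Consequently, at every scale a small loss of mass splits the problem into independent pieces of small size.

Section 4.4 completes the proof for grids and Section 5 treats the continuum.

Several ingredients are borrowed. Trading unassigned mass against the movement of dual variables goes back to Gabow and Tarjan [14]. Partial transport with a reward is studied in [9], and shifted grids are from [18]. Obtaining locality by deleting a small part of a graph is the idea of partition oracles [17]. Section 4.2 is a quantitative form of the fact that monotone maps have bounded variation [2], see also [23]. The new step is to apply such a decomposition to the nearly tight pairs, recursively over all scales, while keeping the dual variables feasible across the pieces.

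### 1.3 Notation and Preliminaries

Let $Q=[0,1)^d$ and let $k\ge2$ be the number of marginals. Points of $Q^k$ are tuples $x=(x_1,\dots,x_k)$. We write $|\cdot|$ for the maximum norm, which is also used for diameters, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the usual norms. Cubes are half-open and axis-parallel.

A non-negative measure $\pi$ on $Q^k$ has total mass $\|\pi\|$ and marginals $P_i\pi$. It is a *sub-coupling* of $\mu_1,\dots,\mu_k$ if $P_i\pi\le\mu_i$ for all $i$.

An *operation* is an arithmetic operation, a comparison, an evaluation of the cost or its gradient, or the reading of one input value. We use the following result. A linear program whose constraint matrix has entries in $\{0,1\}$ can be solved, together with its dual, by a deterministic algorithm whose number of operations is polynomial in the dimensions of the matrix ([29] for rational data, [30] for real data). Theorem 2.7 counts bit operations instead.

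## 2 Transport Problems with Twisted Costs

### 2.1 Sharp Solutions

Let $\mu_1,\dots,\mu_k$ be probability measures on $Q$, let $c$ be a cost function on $Q^k$ and let $\delta\in(0,1)$.

**Definition 2.1 (Sharp $\delta$-Solution).** A sharp $\delta$-solution consists of sets $S_i\subset Q$, functions $\alpha_i:S_i\to\mathbb R$ and a sub-coupling $\pi$ concentrated on $S=S_1\times\dots\times S_k$ such that $\|\pi\|\ge1-\delta$ and
$$\sum_i\alpha_i(x_i)\le c(x)\quad\text{for all }x\in S,\qquad\text{with equality }\pi\text{-almost everywhere.}$$

By weak duality, $\pi$ is then an exact minimizer of $\int c\,d\pi$ among all measures with the same marginals. These marginals differ from the $\mu_i$ by at most $\delta$ in $L^1$.

**Remark 2.2 (Coarse Solutions Do Not Suffice).** Definition 2.1 bounds the backward error. It does not place $\pi$ within one pixel of the optimal plan for the original marginals. It does involve every scale of the data. Two targets with the same masses on a coarse grid can be mutually singular, so a map computed from those masses alone misses one of them by at least $1/2$ in total variation.

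### 2.2 Assumptions on the Cost

For tuples $x,x'$ let $x^{[l]},x'^{[l]}$ be obtained by exchanging their $l$-th components. The largest gain from one exchange is
$$\Delta(x,x')=\max_{l}\big[c(x)+c(x')-c(x^{[l]})-c(x'^{[l]})\big]_+ .$$

**Assumption 2.3 (Twisted Cost).** The cost is $C^2$ on the closure of $Q^k$, and pointwise
$$|c|\le1,\qquad\|\nabla c\|_1\le1,\qquad\sum_{a,b}|\partial_a\partial_bc|\le1. \tag{2.1}$$
There is $\gamma\ge1$ such that for every $i$ and all $x,x'$ with $x_i=x_i'$,
$$|x-x'|\le\gamma\Big(|\nabla_{x_i}c(x)-\nabla_{x_i}c(x')|+\sqrt{\Delta(x,x')}\Big). \tag{2.2}$$

Condition (2.1) is achieved by rescaling $c$, which only changes $\gamma$. Condition (2.2) is a quantitative relative of the twist on splitting sets of [19].

**Example 2.4.** (i) *Two marginals.* Suppose that $\det D^2_{xy}c\ne0$ and that $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective on the closed cube. By compactness their inverses are uniformly Lipschitz, which gives (2.2). This includes $c(x,y)=H(x-y)$ for every $C^2$ function $H$ with positive definite Hessian.

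(ii) *Barycenters.* Let the weights $\lambda_l>0$ sum to one, let $b(x)=\sum_l\lambda_lx_l$ and
$$c(x)=\sum_l\lambda_l\|x_l-b(x)\|_2^2=\sum_l\lambda_l\|x_l\|_2^2-\|b(x)\|_2^2 .$$
If $\pi$ is optimal for its marginals, then $b_\#\pi$ is a Wasserstein barycenter of them [1, 5]. Put $e=\lambda_l(x_l-x_l')$ and $w=b(x)-b(x')$. Exchanging the $l$-th components gains $2\|e\|_2^2-2e\cdot w\ge\|e\|_2^2-\|w\|_2^2$. Hence $\|e\|_2\le\|w\|_2+\sqrt{\Delta(x,x')}$. If $x_i=x_i'$, then $\nabla_{x_i}c(x)-\nabla_{x_i}c(x')=-2\lambda_iw$, and (2.2) follows.

### 2.3 Main Results

Divide $Q$ into $N=2^{nd}$ *pixels* of side $2^{-n}$, $n\ge1$. An *image with density at most $\Lambda$* is a probability measure on the pixel centres with all masses at most $\Lambda/N$. A *query* $(i,\xi)$, for a pixel centre $\xi$, asks whether $\xi\in S_i$. If so, it also asks for $\alpha_i(\xi)$ and for all non-zero entries $\pi(x)$ with $x_i=\xi$.

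**Theorem 2.5 (Local Computation of Transport Plans).** *Let $c$ satisfy Assumption 2.3 and let $\mu_1,\dots,\mu_k$ be images with density at most $\Lambda$. There is a constant $C=C(d,k,\gamma)$ such that the following holds with*
$$T=C\,(\Lambda n/\delta)^{O(dk)} .$$

1. *Given a random seed of $T$ bits, any query can be answered in $T$ operations, with no preprocessing and no memory of other queries. With probability at least $1-1/N$ over the seed, the answers to all queries form one sharp $\delta$-solution.*
2. *If the masses of all dyadic cubes can be read, the same holds deterministically.*
3. *A complete sharp $\delta$-solution can be computed deterministically in $C\,N\,(\Lambda/\delta)^{O(dk)}$ operations, with parallel depth at most $T$.*

**Proposition 2.6 (Lower Bound).** *Let $d=1$, $k=2$, let the cost be quadratic, and let $\Lambda\ge2$ and $\Lambda/N\le\delta\le1/100$. Any algorithm that answers queries as in Theorem 2.5(1), with success probability at least $2/3$, reads at least $\Lambda/(500\,\delta)$ pixels on some query.*

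In particular, a row of an exact solution requires $\Omega(N)$ reads. The proof is in Appendix A.

For continuous measures we assume a deterministic *mass oracle*. Given a dyadic cube and $p\in\mathbb N$, it returns a multiple of $2^{-p}$ within $2^{-p}$ of the mass of the cube.

**Theorem 2.7 (Polynomial-Time Brenier Theorem).** *Let $\mu,\nu$ be probability measures on $Q$ with Lebesgue densities at most $\Lambda$, given by mass oracles. For every $\delta\in(0,1)$ there is a convex function $\varphi:\mathbb R^d\to\mathbb R$ with*
$$\sup_E\big|(\nabla\varphi)_\#\mu(E)-\nu(E)\big|\le\delta$$
*and the following property. For every $n$ and every $x\in Q$ with $n$ binary digits per coordinate, $\varphi(x)$ can be computed to accuracy $2^{-n}$ with $C(d)\,(\Lambda n/\delta)^{O(d)}$ bit operations and oracle calls. For all $x$ in a set of $\mu$-measure at least $1-\delta$, the same bound holds for computing $\nabla\varphi(x)$ from the binary expansion of $x$.*

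The function $\varphi$ does not depend on $n$. If the distribution functions of $\mu$ and $\nu$ are polynomial-time computable in the sense of [20], then so is $\varphi$ on the cube.

## 3 Local Multi-Scale Algorithm

### 3.1 Scales and Blocks

Set $B=256$ and $L=34\,d\,k^2\gamma\Lambda$.

**Definition 3.1 (Schedule).** A schedule is a finite or infinite sequence $(D_j,K_j)_{j\ge0}$ of pairs of integer powers of two with
$$D_{j+1}=D_j/B,\qquad K_{j+1}/K_j\in\{\tfrac12,1,2\},\qquad K_j\ge9L,\qquad\sum_jL/K_j\le\delta .$$
It defines a truncation threshold, a reward, a slack and a cell size by
$$\theta_j=\frac{D_j^2}{K_j^4},\qquad R_j=\frac{D_j^2}{K_j^5},\qquad\varepsilon_j=\frac{D_j^2}{K_j^6},\qquad h_j=\frac{D_j}{K_j^7}.$$
We require $\varepsilon_0\ge1\ge h_0$.

The definition implies
$$K_j\ge\max\{B,10k,4\gamma\},\qquad h_{j+1}\le h_j/2,\qquad R_{j+1}\le R_j/4,\qquad BD_jh_j\le\varepsilon_j. \tag{3.1}$$

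A *$j$-cell* is a dyadic cube in $Q$ of side $h_j$. In Sections 3 and 4 we assume that $\mu_i(E)\le\Lambda\operatorname{vol}(E)$ for every cell $E$ of the schedule. We also assume that fixed estimates $m_i(E)\ge0$ are available with
$$\mu_i(E)-\operatorname{vol}(E)/K_j\le m_i(E)\le\mu_i(E)\qquad\text{for every $(j+1)$-cell }E. \tag{3.2}$$

**Definition 3.2 (Block).** A block of level $j$ is a product $A=A_1\times\dots\times A_k$ of non-empty unions of $j$-cells, contained in a cube of side $D_j$, together with functions $\alpha_i:A_i\to\mathbb R$ that are affine on each $j$-cell. The *reduced cost* $s(x)=c(x)-\sum_i\alpha_i(x_i)$ must satisfy
$$s\ge-\varepsilon_j,\qquad\|\nabla s\|_1\le BD_j\qquad\text{on }A, \tag{3.3}$$
where the gradient is taken within each product of cells.

By (2.1), $Q^k$ with $\alpha_i=0$ is a block of level $0$. We call it the *root*. The next two subsections construct the children of a block.

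### 3.2 $\varepsilon$-Scaling by Partial Transport

Let $A$ be a block of level $j$. Let $Z_i$ be the set of centres of the $(j+1)$-cells in $A_i$ and let $Z=Z_1\times\dots\times Z_k$. Then
$$\#Z_i\le(D_j/h_{j+1})^d=(BK_{j+1}^7)^d. \tag{3.4}$$
For a point or tuple $x$, let $\bar x$ be the corresponding centre or tuple of centres. We regard $m_i$ as a measure on $Z_i$.

We solve a partial transport problem in which each unit of assigned mass earns the reward $R_j$:
$$\max\Big\{\sum_{z\in Z}(R_j-s(z))\,\sigma(z)\ :\ \sigma\ge0,\ P_i\sigma\le m_i\Big\}. \tag{3.5}$$
Its dual is
$$\min\Big\{\sum_i\langle u_i,m_i\rangle\ :\ u_i\ge0,\ \sum_iu_i(z_i)\ge R_j-s(z)\text{ for }z\in Z\Big\}. \tag{3.6}$$
Let $\pi_A$ and $u$ be optimizers. Since $R_j-s\le2R_j$, replacing $u_i$ by $\min\{u_i,2R_j\}$ preserves feasibility and optimality, and we do so.

Pick $o\in Z$ and set
$$\alpha_i'(x_i)=\alpha_i(\bar x_i)-u_i(\bar x_i)+R_j/k+\nabla_{x_i}c(o)\cdot(x_i-\bar x_i),\qquad x_i\in A_i. \tag{3.7}$$
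Let $s'$ be the reduced cost of $\alpha'$. The last term of (3.7) absorbs the linear part of the cost. This is what allows cells much larger than $\varepsilon_j$, and hence the bound (3.4).

**Lemma 3.3 (Single Scaling Step).**

1. *$s'\ge0$ on $Z$, and $s'=0$ on $\operatorname{spt}\pi_A$.*
2. *For $x\in A$ one has $\|\nabla s'(x)\|_1\le BD_{j+1}$, $|s(x)-s(\bar x)|\le\varepsilon_j$ and $|s'(x)-s'(\bar x)|\le\varepsilon_{j+1}$.*
3. *$|\alpha_i'-\alpha_i|\le3R_j$ on $A_i$.*
4. *If $\sigma$ is feasible for (3.5) and concentrated on $\{s\le2\varepsilon_j\}$, then $\|\pi_A\|\ge(1-3/K_j)\|\sigma\|$.*

*Proof.* On $Z$ we have $s'(z)=s(z)+\sum_iu_i(z_i)-R_j$. So (1) is dual feasibility and complementary slackness.

By (2.1), $\|\nabla s'(x)\|_1=\|\nabla c(x)-\nabla c(o)\|_1\le D_j=BD_{j+1}$. The other claims in (2) follow from the gradient bounds, $|x-\bar x|\le h_{j+1}/2$ and (3.1).

The slopes of $\alpha_i'$ and $\alpha_i$ differ in $\|\cdot\|_1$ by at most $\|\nabla s\|_1+\|\nabla s'\|_1\le2BD_j$. Hence $|\alpha_i'-\alpha_i|\le2R_j+BD_jh_{j+1}\le3R_j$, which is (3).

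Optimality of $\pi_A$ and (3.3) give $(R_j+\varepsilon_j)\|\pi_A\|\ge(R_j-2\varepsilon_j)\|\sigma\|$. Since $R_j=K_j\varepsilon_j$, this implies (4). ∎

### 3.3 Truncation and Splitting

The nearly tight tuples of $A$, and the *fibre* of a centre $\xi\in Z_i$, are
$$\mathcal N_A=\{z\in Z:s'(z)\le\theta_{j+1}\},\qquad F_i(\xi)=\{z\in\mathcal N_A:z_i=\xi\}.$$
Let $\ell=D_{j+1}/K_{j+1}$. For $t\in\{0,\dots,K_{j+1}-1\}$ let $\mathcal G_t$ be the standard grid of cubes of side $D_{j+1}$ in $\mathbb R^{dk}$, shifted by $t\ell\,(1,\dots,1)$. For $G\in\mathcal G_t$ set
$$Z_i^G=\{\xi\in Z_i:\emptyset\ne F_i(\xi)\subset G\},\qquad Z^G=Z_1^G\times\dots\times Z_k^G .$$
We choose the shift $t$ that maximizes the retained mass $\sum_{G\in\mathcal G_t}\pi_A(Z^G)$.

Each $G$ with $Z^G\ne\emptyset$ defines a *child* of $A$. Its $i$-th factor is the union of the cells with centres in $Z_i^G$, and it carries the functions $\alpha_i'$. All other cells are discarded.

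Since $\ell$ is a multiple of $h_{j+1}$, the child is contained in $G$. By Lemma 3.3(1) and (2) it satisfies (3.3) at level $j+1$. So it is a block of level $j+1$. Different children have disjoint $i$-th factors.

### 3.4 Tree Search

All choices above are made by fixed deterministic rules. Starting from the root, they define a tree of blocks. A query computes only one branch.

**Algorithm 3.4 (Descent to Level $J$).**

```
function Descend(i, ξ, J)
    (A, α) ← root
    for j = 0, ..., J−1 do
        obtain the estimates m for the (j+1)-cells of A
        solve (3.5), (3.6) and update α by (3.7)       ▷ ε-scaling
        compute the fibres, the shift and the children ▷ truncation
        if no child has ξ in its i-th factor then return "discarded"
        A ← the child with ξ in its i-th factor
    return (A, α)
```

By (3.4), step $j$ takes $K_j^{O(dk)}$ operations and mass estimates.

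## 4 Analysis of the Algorithm

Let $X_i^j$ be the disjoint union of the $i$-th factors of all blocks of level $j$, and let $X^j=X_1^j\times\dots\times X_k^j$. This set also contains tuples whose components come from different blocks.

The functions of the level-$j$ blocks combine to functions $\alpha_i^j$ on $X_i^j$, with reduced cost $s^j$ on $X^j$. Formula (3.7) defines $\alpha_i^{j+1}$ on all of $X_i^j$, including the cells about to be discarded. So $s^{j+1}$ is defined on $X^j$.

### 4.1 Stability of Dual Variables

By Lemma 3.3(3) and (3.1), wherever both functions are defined,
$$|\alpha_i^{j}-\alpha_i^{l}|\le4R_l\qquad\text{for }j\ge l. \tag{4.1}$$

**Lemma 4.1 (Separation Is Permanent).** *Let $x\in X^j$ lie in no block of level $j$. Let $l\in\{1,\dots,j\}$ be the first level at which $x$ lies in no block. Then $s^j(x)\ge\theta_l/2$ and $s^{j+1}(x)\ge\theta_l/2$.*

*Proof.* Let $A$ be the block of level $l-1$ that contains $x$, and let $\bar x$ be the tuple of centres of the $l$-cells of $x$. Suppose that $\bar x\in\mathcal N_A$, and let $G$ be the grid cube containing $\bar x$. No component of $x$ was discarded, so each fibre $F_i(\bar x_i)$ lies in a single cube. It contains $\bar x$, so this cube is $G$. Then $x$ lies in a child of $A$, a contradiction.

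Hence $s^l(\bar x)>\theta_l$. By Lemma 3.3(2) and (4.1), both $s^j(x)$ and $s^{j+1}(x)$ are at least
$$\theta_l-\varepsilon_l-4kR_l=\theta_l\,(1-K_l^{-2}-4k/K_l)\ge\theta_l/2 .\qquad∎$$

### 4.2 Most Fibres Are Narrow

Consider the step from level $j$ to level $j+1$ in all blocks at once. Call a centre $\xi$ of marginal $i$ *wide* if its fibre has diameter larger than $\ell=D_{j+1}/K_{j+1}$.

**Lemma 4.2 (Volume of Wide Cells).** *For each $i$, the $(j+1)$-cells in $X_i^j$ with a wide centre have total volume at most $30\,d\gamma/K_{j+1}$.*

*Proof.* Write $K=K_{j+1}$ and $\rho=\sqrt{\theta_{j+1}}$, so that $\ell=K\rho$ and $h_{j+1}\le\rho$. Let $\mathcal N$ be the union of the sets $\mathcal N_A$ over all blocks of level $j$.

Every tuple of centres in $X^j$ has $s^{j+1}\ge0$. Inside a block this is Lemma 3.3(1), and otherwise it is Lemma 4.1. Exchanging components of two tuples does not change the total of their dual variables. Therefore
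$$\Delta(z,z')\le2\rho^2\qquad\text{for all }z,z'\in\mathcal N. \tag{4.2}$$

Let $\xi$ be wide. By (2.2), (4.2) and $K\ge4\gamma$, there are $z^+,z^-\in F_i(\xi)$ and a coordinate $a\in\{1,\dots,d\}$ such that
$$p(z^+)-p(z^-)\ge(K/\gamma-2)\rho\ge\frac{K\rho}{2\gamma}. \tag{4.3}$$
Here $p$ is the derivative of $c$ in the $a$-th coordinate of $x_i$. In this case we call $\xi$ *$a$-wide*.

Fix $a$ and a line of centres in direction $e_a$. Let $z,z'\in\mathcal N$ satisfy $z_i'=z_i+ve_a$ with $v\ge\rho$. By Taylor's formula and (2.1),
$$c(z^{[i]})\le c(z)+v\,p(z)+v^2/2,\qquad c(z'^{[i]})\le c(z')-v\,p(z')+v^2/2 .$$
With (4.2) we get $v\,(p(z')-p(z))\le v^2+2\rho^2$, and so
$$p(z')\le p(z)+3v. \tag{4.4}$$

Let $\xi_1,\dots,\xi_M$, in increasing order, be a maximal family of $a$-wide centres on the line with mutual distances at least $\rho$. Follow $p$ along the sequence $z_1^+,z_1^-,z_2^+,z_2^-,\dots,z_M^-$. Within each fibre it drops by the amount (4.3). Between fibres it rises by at most $3$ in total, by (4.4), since the line has length one. As $|p|\le1$, we obtain
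$$M\,\frac{K\rho}{2\gamma}\le5 .$$

Every $a$-wide centre on the line is within distance $\rho$ of some $\xi_r$. The corresponding cells thus cover a length of at most $3\rho M\le30\gamma/K$. Summing over the lines, with weight $h_{j+1}^{d-1}$, and over $a$ gives the claim. ∎

### 4.3 Bound on the Unassigned Mass

**Proposition 4.3 (Assigned Mass).** *For every level $j$ there is a sub-coupling $\pi^j$ of $\mu_1,\dots,\mu_k$ that is concentrated on the union of the level-$j$ blocks and on $\{s^j\le\varepsilon_j\}$, with*
$$\|\pi^j\|\ge1-\sum_{l<j}L/K_l .$$

*Proof.* For $j=0$ take any coupling. Suppose that $\pi^j$ is given.

*Scaling.* Push $\pi^j$ forward under $x\mapsto\bar x$ and call the result $\sigma$. By Lemma 3.3(2) it is concentrated on $\{s^j\le2\varepsilon_j\}$. Multiply each non-zero entry $\sigma(z)$ by
$$\prod_i\min\{1,\ m_i(z_i)/P_i\sigma(z_i)\}.$$
The result is feasible for (3.5) in every block. The mass removed is at most $\sum_i\sum_\xi(P_i\sigma(\xi)-m_i(\xi))_+$, which is at most $k/K_j$ by (3.2). Lemma 3.3(4) gives
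$$\sum_A\|\pi_A\|\ge\|\pi^j\|-(k+3)/K_j .$$
Also $\sum_A\|\pi_A\|\le1$, because $m_i\le\mu_i$.

*Splitting.* A tuple $z\in\operatorname{spt}\pi_A$ belongs to $\mathcal N_A$. It is retained unless one of the fibres $F_i(z_i)$ meets two cubes of the grid. By Lemma 4.2 and the density bound, tuples with a wide component carry mass at most $30\,dk\gamma\Lambda/K_{j+1}$ over all blocks.

Now consider a fibre of diameter at most $\ell$. In each coordinate its values span an interval $[v,w]$ with $w-v\le\ell$. The grid $\mathcal G_t$ cuts it in this coordinate only if $(v,w]$ meets $t\ell+D_{j+1}\mathbb Z$. Since $(v,w]$ contains at most one multiple of $\ell$, this happens for at most one $t$. So the fibre is cut for at most $dk$ of the $K_{j+1}$ shifts.

Each tuple has $k$ fibres. On average over $t$, tuples without a wide component therefore lose at most $dk^2\|\pi_A\|/K_{j+1}$ in block $A$. The chosen shift is at least as good as the average. Using $K_{j+1}\ge K_j/2$ and $k\ge2$, the total loss in both parts is at most
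$$\frac{k+3}{K_j}+\frac{dk^2+30\,dk\gamma\Lambda}{K_{j+1}}\le\frac L{K_j}.$$

*Lifting.* Replace each retained atom at $z$ by $\pi_A(z)$ times the product of the normalized restrictions of the $\mu_i$ to the cells of the $z_i$. Call the sum $\pi^{j+1}$. It is a sub-coupling because $m_i\le\mu_i$, and it is concentrated on the children. By Lemma 3.3(1) and (2) it is concentrated on $\{s^{j+1}\le\varepsilon_{j+1}\}$. ∎

The measures $\pi^j$ occur only in the analysis. The algorithm passes just cells and dual variables from one level to the next.

### 4.4 Application to Images

For $t\ge0$ let $\kappa_t$ be the smallest power of two that is at least $(L/\delta)(t+3)^2$. Then $\kappa_t\ge9L$, $\kappa_{t+1}/\kappa_t\in\{1,2\}$ and $\sum_tL/\kappa_t\le\delta$.

*Proof of Theorem 2.5.*

*Schedule.* For $j=0,\dots,J$ set
$$K_j=\kappa_{J-j},\qquad D_j=2^{-n}\kappa_0^7\,B^{J-j}.$$
Then $h_J=2^{-n}$, so the $J$-cells are the pixels. Let $J\ge0$ be minimal such that $\varepsilon_0\ge1$. Since $\varepsilon_J\ge4^{-n}$ and $2^{10}\le\varepsilon_j/\varepsilon_{j+1}\le B^2$, we have $J\le n$. If $J\ge1$, minimality gives $\varepsilon_0\le B^2$ and $h_0=\sqrt{\varepsilon_0}/K_0^4\le1$. If $J=0$, then $h_0=2^{-n}$. So this is a schedule, and $K_j\le K_0\le2(L/\delta)(n+3)^2$.

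*Final step.* Assume (3.2) for the moment. In each block of level $J$, solve (3.5) and (3.6) once more. This time $Z_i$ is the set of pixel centres in $A_i$ and $m_i=\mu_i$. There are at most $K_J^{7d}$ such centres.

Let $S_i$ be the set of pixel centres in $X_i^J$, and set
$$\alpha_i=\alpha_i^J-u_i+R_J/k,\qquad\pi=\sum_A\pi_A .$$
Lemma 3.3(1), (3), (4) and Lemma 4.1 hold for this step with the same proofs. The final reduced cost is therefore non-negative on $S$, both inside blocks and across blocks, and it vanishes on $\operatorname{spt}\pi$. The measure $\pi^J$ is feasible for the final programs, so
$$\|\pi\|\ge\|\pi^J\|-3/K_J\ge1-\delta .$$
Thus $(S_i,\alpha_i,\pi)$ is a sharp $\delta$-solution.

*Part (2).* Take $m_i=\mu_i$. A query is answered by Algorithm 3.4 and the final step in one block. This takes $(J+1)K_0^{O(dk)}$ operations.

*Part (1).* For each level, the seed specifies $M$ independent uniform pixel positions within a cell. The same relative positions are used in all cells of that level. For a cell $E$ let $\hat f_i(E)$ be the average of $N\mu_i$ over these positions, and set
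$$m_i(E)=\operatorname{vol}(E)\,\big(\hat f_i(E)-1/(2K_0)\big)_+ .$$
Then (3.2) holds if $\hat f_i(E)$ is within $1/(2K_0)$ of its mean $\mu_i(E)/\operatorname{vol}(E)$. The sampled values lie in $[0,\Lambda]$. By Hoeffding's inequality the failure probability is at most $2\exp(-M/(2K_0^2\Lambda^2))$.

There are at most $2kN$ pairs $(i,E)$. With $M=\lceil2K_0^2\Lambda^2\log(4kN^2)\rceil$, all estimates are valid with probability at least $1-1/N$. The seed determines the whole tree, so the answers are consistent. Each estimate costs $O(M)$ operations.

*Part (3).* The masses of all dyadic cubes are computed by summation in $O(kN)$ operations. The number of blocks of level $j$ is at most the number of $j$-cells, which is at most $N2^{-(J-j)}$. The total work is therefore at most
$$N\sum_{t\ge0}2^{-t}\kappa_t^{O(dk)}\le C\,N\,(\Lambda/\delta)^{O(dk)} .$$
Blocks of the same level are processed independently, which gives the bound on the depth. ∎

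**Remark 4.4 (Unbounded Densities).** For arbitrary images, cap each pixel mass at $\Lambda/N$ when it is read. Suppose this removes mass at most $\tau$ from each marginal. Then the induction in Proposition 4.3 starts from a sub-coupling of mass $1-\tau$, and the algorithm returns a sharp $(\delta+\tau)$-solution.

## 5 Brenier Potentials in Polynomial Time

We now prove Theorem 2.7. Let $k=2$ and $c(x,y)=-x\cdot y/(2d)$, which satisfies Assumption 2.3 with $\gamma=2d$. We use the infinite schedule
$$K_j=\kappa_j,\qquad D_j=\kappa_0^3B^{-j}.$$
To obtain (3.2), call the oracle with accuracy $\operatorname{vol}(E)/(2K_j)$, subtract this number and take the positive part. We write $\alpha^j,\beta^j$ for the two dual variables. Constants $C$ depend only on $d$.

### 5.1 The Limit Map

Let $X^\infty=\bigcap_jX_1^j$. A point $x\in X^\infty$ determines an infinite branch of the tree. The closures of the second factors along this branch shrink to a point, which we call $T(x)$. By (4.1), $\alpha^j$ converges on $X^\infty$ to a function $\alpha^\infty$ with $|\alpha^\infty-\alpha^j|\le D_j^2$.

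**Lemma 5.1 (Limit Plan).** *There is a sub-coupling of $\mu$ and $\nu$ with mass at least $1-\delta$ that is concentrated on the graph of $T$.*

*Proof.* Let $\pi$ be a weak limit point of $(\pi^j)_j$ on the closed cube. It is a sub-coupling with mass at least $1-\delta$. For each $l$ it is concentrated on the closure of the union of the level-$l$ blocks. Its marginals are absolutely continuous, so cell boundaries carry no mass. Hence $\pi$-almost every $(x,y)$ lies in a block of every level. This means $x\in X^\infty$ and $y=T(x)$. ∎

### 5.2 A Locally Computable Convex Extension

The usual extension of $\alpha^\infty$ by a $c$-transform is an infimum over the whole tree, and we cannot afford to search it. We use paraboloids instead, with curvature decreasing along the tree. Then a fine paraboloid can improve on its parent only near its own block.

For each block $A=A_1\times A_2$ fix a pair of cell centres $(x_A,y_A)\in A$. Set
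$$\omega_j=\frac1{2dB^2K_j^4\,(j+1)} .$$

**Lemma 5.2 (Quadratic Bounds).** *Let $A$ be a block of level $j$. Then $|s^j|\le D_j^2$ on $A$, and*
$$s^j(x,y_A)\ge\omega_j\|x-x_A\|_2^2\qquad\text{for }x\in X_1^j\setminus A_1 .$$

*Proof.* The case $j=0$ is clear. Let $j\ge1$, let $G$ be the grid cube that defines $A$, and let $(x,y)\in A$, with $j$-cell centres $(\bar x,\bar y)$. The fibres of $\bar x$ and $\bar y$ contain pairs $(\bar x,y')\in G$ and $(x',\bar y)\in G$. By Lemma 3.3(1) in the parent block, $s^j(x',y')\ge0$. Therefore
$$s^j(\bar x,\bar y)=s^j(\bar x,y')+s^j(x',\bar y)-s^j(x',y')-\frac{(\bar x-x')\cdot(\bar y-y')}{2d}\le2\theta_j+\frac{D_j^2}2 .$$
With Lemma 3.3(2) and (3.3) this gives the first claim.

For the second claim, let $l\le j$ be the first level at which $(x,y_A)$ lies in no block. Then $x$ and $x_A$ both lie in the first factor of the ancestor of $A$ at level $l-1$. So $\|x-x_A\|_2^2\le dB^2D_l^2$. Lemma 4.1 gives $s^j(x,y_A)\ge D_l^2/(2K_l^4)$, and $K_l\le K_j$. ∎

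For a block $A$ of level $j$ define the concave function
$$q_A(x)=c(x,y_A)-\beta^j(y_A)+3D_j^2-\omega_j\|x-x_A\|_2^2,\qquad x\in\mathbb R^d .$$
For $x\in X_1^j$ this reads
$$q_A(x)=\alpha^j(x)+s^j(x,y_A)+3D_j^2-\omega_j\|x-x_A\|_2^2 . \tag{5.1}$$
Let $a_j$ be the minimum of $q_A$ over all blocks of level at most $j$. Set $a=\inf_ja_j$ and $\varphi=-2d\,a$.

**Lemma 5.3 (Comparison with the Parent).** *Let $A$ have level $j\ge1$ and parent $A^*$, and let $W_j=j/\omega_j$. Then $q_A\ge q_{A^*}-CW_jD_j^2$ on $\mathbb R^d$. Moreover, $q_A(x)\ge q_{A^*}(x)$ whenever $\|x-x_A\|_2\ge CW_jD_j$.*

*Proof.* The function $f=q_A-q_{A^*}$ is quadratic with Hessian $2(\omega_{j-1}-\omega_j)I$. Since $K_{j-1}\le K_j$, we have $\omega_{j-1}-\omega_j\ge\omega_j/j=1/W_j$.

By (5.1), (4.1) and Lemma 5.2, $|f(x_A)|\le CD_j^2$. Both base pairs lie in $A^*$, so $\|\nabla f(x_A)\|_2\le CD_j$. With $r=\|x-x_A\|_2$ we get
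$$f(x)\ge r^2/W_j-CD_jr-CD_j^2 .$$
Both claims follow, since $W_j\ge1$. ∎

*Proof of Theorem 2.7.*

*Convergence.* By Lemma 5.3,
$$0\le a_{j-1}-a_j\le CW_jD_j^2\le C(\Lambda/\delta)^{10}\,2^{-j}. \tag{5.2}$$
So $a_j\to a$ uniformly, and $\varphi$ is finite and convex.

*Transport property.* Let $x\in X^\infty$. For every block $A$, (5.1) and Lemma 5.2 give $q_A(x)\ge\alpha^\infty(x)$. Indeed, if $x\in A_1$, each of the three error terms is at most $D_j^2$. If $x\notin A_1$, the reduced cost dominates the quadratic term.

Along the branch $A^0,A^1,\dots$ of $x$ we have
$$q_{A^j}(x)\to\alpha^\infty(x),\qquad\nabla q_{A^j}(x)\to-T(x)/(2d).$$
Thus $a(x)=\alpha^\infty(x)$. For all $x'\in\mathbb R^d$, concavity gives
$$a(x')\le q_{A^j}(x)+\nabla q_{A^j}(x)\cdot(x'-x).$$
Letting $j\to\infty$ shows that $T(x)\in\partial\varphi(x)$. Hence $T=\nabla\varphi$ almost everywhere on $X^\infty$.

Let $\pi$ be as in Lemma 5.1. Then $P_2\pi=(\nabla\varphi)_\#P_1\pi$ has mass at least $1-\delta$. It lies below both $\nu$ and $(\nabla\varphi)_\#\mu$, which proves the total variation bound. Also $\mu(X^\infty)\ge1-\delta$.

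*Evaluation.* Let $J=n+O(\log(\Lambda/\delta))+C$. For $x\in X^\infty$, Algorithm 3.4 returns a block $A$ with $|y_A-T(x)|\le D_J\le2^{-n}$. This computes $\nabla\varphi(x)$ at almost every point of $X^\infty$.

For an arbitrary $x\in Q$, by (5.2) it suffices to compute $a_J(x)$. Among the minimizing blocks take one of smallest level $j$. By Lemma 5.3 it is the root, or it satisfies $\|x-x_A\|_2<CW_jD_j$. This ball around $x$ meets at most $(CW_jK_j^7)^d$ cells of level $j$. Running Algorithm 3.4 to level $j$ from the centre of each of them, for every $j\le J$, finds all candidates. This amounts to $C(\Lambda n/\delta)^{O(d)}$ operations and oracle calls.

*Bit complexity.* All data are rational. Solve each linear program in polynomial time with a vertex solution [15]. The values of the dual variables in a block have a common denominator. One step multiplies it by a subdeterminant of a $0/1$ matrix of polynomial size, and by factors of polynomial length that come from $c$, $R_j$ and the cell centres. The values themselves are bounded by (4.1). So the bit length grows by a polynomial *additive* term per level and stays within $C(\Lambda n/\delta)^{O(d)}$. ∎

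## 6 Conclusion

For bounded densities and twisted costs, a single coarse-to-fine pass produces an exactly optimal plan for all but a fraction $\delta$ of the mass, and its branches never need to communicate. The whole plan takes linear time and one row takes polylogarithmic time. In the continuum, the same tree yields a Brenier potential that is computable in time polynomial in the number of digits.

These are complexity results. The exponents are large and have not been optimized, the algorithm has not been implemented, and we do not bound the Sinkhorn iterations of [28] themselves. Natural next questions are the optimal exponent of $1/\delta$, unbalanced marginal terms [12], singular measures, and polynomial dependence on the number of marginals, as is known for global barycenter computation in fixed dimension [3]. It would also be interesting to know whether the cost of a query can be made independent of $N$, as it can for approximate matchings in graphs of bounded degree [25].

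## Appendix A. Additional Proofs

### A.1 Proof of Proposition 2.6

Let $\mu$ be uniform and let $r=\lceil8\delta N/(\Lambda-1)\rceil$. Then $r\le17\delta N/\Lambda\le N/4$. Choose the left or the right quarter of $[0,1)$ with equal probability, and choose $r$ *heavy* pixels uniformly in that quarter. Let $\nu$ be $(1-8\delta)\mu$ plus mass $8\delta/r$ on each heavy pixel. Its density is at most $\Lambda$.

Let $\pi$ belong to a sharp $\delta$-solution, and let $(x,y)\in\operatorname{spt}\pi$ with $x$ in the middle half. The support of $\pi$ is monotone. So all mass that arrives strictly left of $y$ comes from $[0,x]$, and
$$\nu([0,y))-\delta\le\mu([0,x])=\mu([0,x))+1/N .$$
Suppose that the heavy pixels are on the left and that $y\ge x$. Then
$$\nu([0,y))\ge(1-8\delta)\,\mu([0,x))+8\delta\ge\mu([0,x))+2\delta .$$
Together these give $\delta\le1/N$, which contradicts $\delta\ge\Lambda/N$. Hence $y<x$. By symmetry, $y>x$ if the heavy pixels are on the right.

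At most $\delta N$ rows of $\pi$ are empty. One query at a uniformly random pixel of the middle half therefore identifies the side with probability at least $\frac23(1-2\delta)\ge0.65$.

Suppose that every query reads at most $q$ pixels. Fix the seed and the query. As long as no heavy pixel is seen, the algorithm reads a fixed sequence of at most $q$ pixels and gives a fixed answer. This sequence contains a heavy pixel with probability at most $4qr/N$. So the side is identified with probability at most $\frac12+4qr/N$. It follows that
$$q\ge\frac{0.15\,N}{4r}\ge\frac{\Lambda}{500\,\delta}.\qquad∎$$

## References

[1] M. Agueh and G. Carlier, Barycenters in the Wasserstein space, SIAM J. Math. Anal. 43 (2011).

[2] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999).

[3] J. Altschuler and E. Boix-Adserà, Wasserstein barycenters can be computed in polynomial time in fixed dimension, J. Mach. Learn. Res. 22 (2021).

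[4] J. Altschuler, F. Bach, A. Rudi and J. Weed, Approximating the quadratic transportation metric in near-linear time, arXiv:1810.10046.

[5] E. Anderes, S. Borgwardt and J. Miller, Discrete Wasserstein barycenters: optimal transport for discrete data, Math. Methods Oper. Res. 84 (2016).

[6] G. Auricchio, F. Bassetti, S. Gualandi and M. Veneroni, Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs, arXiv:1805.07416.

[7] M. Bonafini and B. Schmitzer, Domain decomposition for entropy regularized optimal transport, arXiv:2001.10986.

[8] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, Comm. Pure Appl. Math. 44 (1991).

[9] L. Caffarelli and R. McCann, Free boundaries in optimal transport and Monge–Ampère obstacle problems, Ann. of Math. 171 (2010).

[10] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS 2022.

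[11] L. Chizat, Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing, arXiv:2408.11620.

[12] L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard, Scaling algorithms for unbalanced optimal transport problems, Math. Comp. 87 (2018).

[13] J. Feydy, Geometric Data Analysis, Beyond Convolutions, PhD thesis, Université Paris-Saclay, 2020.

[14] H. Gabow and R. Tarjan, Faster scaling algorithms for network problems, SIAM J. Comput. 18 (1989).

[15] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[16] P. Halmos, J. Gold, X. Liu and B. Raphael, Hierarchical refinement: optimal transport to infinity and beyond, arXiv:2503.03025.

[17] A. Hassidim, J. Kelner, H. Nguyen and K. Onak, Local graph partitions for approximation and testing, FOCS 2009.

[18] D. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985).

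[19] Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, SIAM J. Math. Anal. 46 (2014).

[20] K.-I. Ko, Complexity Theory of Real Functions, Birkhäuser, 1991.

[21] D. Lipinski and M. Buze, Convergence of potential-preserving annealed Sinkhorn algorithm, arXiv:2611.30984.

[22] M. Maggioni, Multiscale Metric Optimal Transport (MuMOT): scalable computation with certified cost accuracy for intrinsically low-dimensional distributions, arXiv:2612.28994.

[23] R. McCann, B. Pass and M. Warren, Rectifiability of optimal transportation plans, Canad. J. Math. 64 (2012).

[24] Q. Mérigot, A multiscale approach to optimal transport, Comput. Graph. Forum 30 (2011).

[25] H. Nguyen and K. Onak, Constant-time approximation algorithms via local improvements, FOCS 2008.

[26] R. Rubinfeld, G. Tamir, S. Vardi and N. Xie, Fast local computation algorithms, ICS 2011.

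[27] B. Schmitzer, A sparse multi-scale algorithm for dense optimal transport, arXiv:1510.05466.

[28] B. Schmitzer, Stabilized sparse scaling algorithms for entropy regularized transport problems, SIAM J. Sci. Comput. 41 (2019); arXiv:1610.06519.

[29] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986).

[30] S. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996).
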